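\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Inc}{\texttt{Inc}}
\newcommand{\Dec}{\texttt{Dec}}
\newcommand{\Test}{\texttt{Test}}
\newcommand{\Maybe}{\texttt{Maybe}}
\newcommand{\Must}{\texttt{Must}}

\title{Tight Hardness and Exact Thresholds\\ for $r$-Gathering Problems on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-max $r$-gathering problem asks for an assignment of users to facilities in which every facility in use receives at least $r$ users and the longest trip is as short as possible. Kumabe and Maehara gave a PTAS on trees that runs in $N^{O(1/\epsilon)}$ time on inputs of size $N$. They also proved NP-hardness on spiders, with $r$ growing with the input.

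We prove that the problem is NP-hard on trees for every fixed $r\ge3$; the case $r\le2$ is known to be polynomial. Moreover, for every fixed $r\geq 3$, the exponent $O(1/\epsilon)$ of their PTAS is optimal under the Exponential Time Hypothesis. In contrast, if open facilities may have only $\lfloor(1-\epsilon)r\rfloor$ users, then on trees we reach $1+\epsilon$ times the original optimum in $(1/\epsilon)^{O(1/\epsilon)}N^{O(1)}$ time, and the optimum itself in quasi-polynomial time for fixed $\epsilon$. On spiders the threshold moves by one: the problem is polynomial for $r=3$ and NP-hard for every fixed $r\ge4$. There it has an efficient PTAS for every fixed $r$, but none when $r$ is part of the input unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An instance of the \emph{min-max $r$-gathering problem}~\cite{armon} consists of users $\mathcal U$ and facilities $\mathcal F$ in a metric space, and an integer $r$. A solution assigns every user to a facility so that each facility receives either no user or at least $r$ users. In the latter case the facility is \emph{open}. The cost is the largest distance from a user to its facility. The \emph{$r$-gather clustering problem} has no facilities: the users are partitioned into clusters of size at least $r$, and the cost is the largest diameter of a cluster.

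These problems model the planning of shelters~\cite{akagi} and the anonymization of data~\cite{aggarwal}. In both settings $r$ is set by a policy, and it need not grow with the population.

In general metrics, the best polynomial-time approximation ratio for $r$-gathering is $3$ unless $\mathrm P=\mathrm{NP}$~\cite{armon}, while the case $r=2$ is polynomial~\cite{shalita}. On a line the problem is polynomial for all $r$~\cite{akagi}. A \emph{spider} is a union of paths, called \emph{legs}, that share one endpoint. Ahmed, Nakano and Rahman~\cite{ahmed} gave a fixed-parameter algorithm on spiders whose parameters are $r$ and the number of legs. Kumabe and Maehara~\cite{kmspider,kmmerged} removed the parameter $r$, and proved that both problems are NP-hard on spiders. In~\cite{kmtree} they gave a PTAS on trees, with running time $(|\mathcal U|+|\mathcal F|)^{O(1/\epsilon)}$, and ruled out an FPTAS unless $\mathrm P=\mathrm{NP}$. Several variants are polynomial on trees: the min-sum version, the version in which users go to their nearest open facility~\cite{kmtree}, and clustering with connected clusters~\cite{vandijk}.

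The aim of~\cite{kmtree} was to locate the boundary of tractability, and two questions about this boundary remain. First, the known hardness proof stores large numbers in the sizes of clusters, so it says nothing about constant $r$. Is approximation needed on trees at all when $r$ is small? Second, the PTAS has $1/\epsilon$ in its exponent. Is there an \emph{efficient} PTAS (EPTAS), that is, one with running time $\psi(\epsilon)N^{O(1)}$? Here and below, $N$ is the input size and $\psi$ is an arbitrary computable function.

\subsection{Our Contribution}

We answer both questions. All three theorems below hold for both min-max $r$-gathering and $r$-gather clustering. The main one concerns trees.

\begin{theorem}\label{thm:main}
Fix any $r\ge3$. On trees, even with unit edge lengths, the problem is NP-hard, and it has no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$. Under the Exponential Time Hypothesis (ETH), it has no $(1+\epsilon)$-approximation scheme running in $\psi(\epsilon)N^{o(1/\epsilon)}$ time.
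\end{theorem}

So the value $3$ cannot be lowered unless $\mathrm P=\mathrm{NP}$, and under ETH the exponent of the PTAS of~\cite{kmtree} is optimal up to a constant factor, already for $r=3$.

That PTAS records, for each edge and each of $O(1/\epsilon)$ rounded distances, how many users cross the edge. Our proof turns these numbers into the registers of a machine, whose program is laid out along a path of the tree. A user that can travel a distance $p$ beyond a vertex acts there as a coin of value $p$. The central gadget accepts either a coin of value $y+z$, or two coins of values $y$ and $z$, and it needs only clusters of size three.

The lower bound disappears if the quota $r$ is relaxed slightly.

\begin{theorem}\label{thm:relaxed}
Let $\OPT$ be the optimal cost of an instance on a tree, where $r$ is part of the input, and let $0<\epsilon\le1/2$. We can compute a solution for the relaxed quota $\lfloor(1-\epsilon)r\rfloor$
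\begin{enumerate}
\item[(a)] of cost at most $(1+\epsilon)\OPT$, in $(1/\epsilon)^{O(1/\epsilon)}N^{O(1)}$ time;
\item[(b)] of cost at most $\OPT$, in $N^{O(\epsilon^{-1}\log^2N)}$ time.
\end{enumerate}
\end{theorem}

For $\epsilon\le1/r$ the relaxed quota is $r-1$. In this sense, the hardness in Theorem~\ref{thm:main} comes from the last user of each facility.

Spiders turn out to be easier than general trees.

\begin{theorem}\label{thm:spider}
On spiders, the problem
\begin{enumerate}
\item[(a)] is solvable in polynomial time for $r=3$;
\item[(b)] has an EPTAS for every fixed $r$;
\item[(c)] is NP-hard for every fixed $r\ge4$;
\item[(d)] has no EPTAS when $r$ is part of the input, unless $\mathrm{FPT}=\mathrm W[1]$.
\end{enumerate}
\end{theorem}

The introduction of~\cite{kmtree} describes the spider algorithm of~\cite{kmspider} as parameterized by $r$, whereas the theorem in~\cite{kmspider} uses the number of legs. By (c), no fixed-parameter algorithm in $r$ alone exists unless $\mathrm P=\mathrm{NP}$.

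We use several earlier ideas. The reduction from the ``arrears problem'' in~\cite{kmspider,kmmerged} already treats users near a center as a budget, places $r$ far users on a leg to absorb leftovers, and forces inequalities to be tight by counting. Bounded counters are a known source of parameterized hardness; see, e.g.,~\cite{xnlp}. Theorem~\ref{thm:relaxed} follows the approach of Lampis~\cite{lampis}, who rounds table entries geometrically on a decomposition of logarithmic depth.

\subsection{Organization}

Section~\ref{sec:tree} proves the lower bounds on trees. Section~\ref{sec:relaxed} gives the algorithms for the relaxed quota. Section~\ref{sec:spider} gives the algorithms and the lower bounds on spiders.

\section{Hardness of min-max $r$-Gathering on Trees}\label{sec:tree}

A tree has non-negative edge lengths, and $d$ denotes its path metric. We view edges as segments and subdivide them whenever we need a new vertex. Several users may share a location.

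In a tree, a finite set of diameter $D$ lies within distance $D/2$ of the midpoint of a farthest pair. Hence clustering reduces to gathering: placing facilities at the midpoints of all pairs of users halves the optimal value and preserves approximation ratios~\cite{kmspider}. Throughout the paper we therefore prove lower bounds for clustering and give algorithms for gathering.

We reduce from \textsc{Clique}, which asks whether a simple graph on $\{1,\dots,n\}$ has $k$ pairwise adjacent vertices, where $2\le k\le n$. It is NP-hard and W[1]-hard in $k$~\cite{downey}. Under ETH it has no $\psi(k)n^{o(k)}$-time algorithm~\cite{chen}.

\subsection{Reduction. Part 1: Exchanging Coins}

A \emph{wallet} is a multiset $W$ of integers from $\{1,\dots,K\}$, called \emph{coins}. We write $W(p)$ for the multiplicity of $p$ and $\val(W)=\sum_p pW(p)$. Wallets are added and compared as vectors. An \emph{offer} is an ordered pair $(G,H)$ of wallets, one equal to $\{x\}$ and the other to $\{y,z\}$, where
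\[
x=y+z,\qquad y>z\ge1 .
\]
To accept the offer is to give $G$ and receive $H$.

An instance of the \emph{exchange problem} consists of $K$, offers $(G_t,H_t)$ for $t=1,\dots,m$, and wallets $C_0,\dots,C_m$ with $\val(C_0)=\val(C_m)$. The wallets $C_t$ are called \emph{capacities}. All data are written in unary. The question is whether there is a \emph{run}, that is, a sequence $W_0,\dots,W_m$ such that $W_0=C_0$ and
\[
W_t\in\{W_{t-1},\;W_{t-1}-G_t+H_t\},\qquad 0\le W_t\le C_t\qquad(1\le t\le m).
\]
Offers preserve value, so every run ends with $W_m=C_m$. Since $G_t$ and $H_t$ are disjoint, offer $t$ can be accepted only if $G_t\le W_{t-1}$.

\begin{lemma}\label{lem:program}
\textsc{Clique} reduces in polynomial time to the exchange problem with $K=2k+6$.
\end{lemma}

\begin{proof}
Put $\tau=k+4$ and $M=(n+1)(k+3)^2$. Coins of value $1$ are \emph{cash}. The values $2,\dots,k+1$ are \emph{registers}, and $k+2$ is the \emph{flag}. Values from $\tau-1$ to $K$ are \emph{large}. The wallet $C_0$ has $M$ coins of cash and one coin $\tau-1$. Unless stated otherwise, $C_t$ for $t\geq1$ allows $M$ coins of cash, $n$ coins of each register and of the flag, and one coin of each large value.

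For large $L,L'$ with $1\le|L-L'|\le k+2$, let $L\to L'$ denote the offer
\[
(\{L,\,L'-L\},\{L'\})\ \text{ if }L<L',\qquad
(\{L\},\{L',\,L-L'\})\ \text{ if }L>L'.
\]
We use only offers of this form. So the wallet always holds exactly one large coin, the \emph{token}, and $L\to L'$ can be accepted only when the token is $L$. We write $L\Rightarrow L'$ for the same offer with its capacity changed to $C_t(L)=0$. It must be accepted if the token is $L$, and it has no effect otherwise. By conservation of value and the choice of $M$, cash never runs out and never exceeds its capacity.

Call the token \emph{off} if it is $\tau-1$ and \emph{on} if it is $\tau$. For $2\le p\le k+2$, define the following sequences of $p+1$ offers:
\begin{align*}
\Inc(p)&:\quad \tau\Rightarrow\tau+1\Rightarrow\dots\Rightarrow\tau+p\Rightarrow\tau,\\
\Dec(p)&:\quad \tau\Rightarrow\tau+p\Rightarrow\tau+p-1\Rightarrow\dots\Rightarrow\tau .
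\end{align*}
If the token is off, they do nothing. If it is on, they change $W(p)$ by $+1$ and $-1$ respectively, in exchange for cash, and leave the token on. The run can pass through them exactly when $W(p)$ stays in $[0,n]$. For $1\le a\le n$, let
\[
\Test(p,a)=\Dec(p)^a\ \Inc(p)^n\ \Dec(p)^{n-a},
\]
where powers denote repetition. With the token on, the first part requires $W(p)\ge a$ at the start, and the second requires $W(p)\le a$ at the start. So the run passes exactly when $W(p)=a$, and the wallet is then unchanged.

For a sequence $\Pi$ of these operations, let $\Maybe(\Pi)$ consist of the offer $\tau-1\to\tau$, then $\Pi$, then $\tau\Rightarrow\tau-1$. Starting with the token off, it executes either all of $\Pi$ or nothing, and ends with the token off. Let $\Must(\Pi)$ be the same sequence with first offer $\tau-1\Rightarrow\tau$; it always executes $\Pi$. The instance is the following sequence.
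\begin{enumerate}
\item For each register $p$, repeat $\Maybe(\Inc(p))$ $n$ times.
\item For each pair of registers $p<q$, add a phase. It starts with $\Must(\Inc(k+2))$. Then, for each ordered pair $(a,a')$ of adjacent vertices, it has
\[
\Maybe\bigl(\Test(p,a)\ \Test(q,a')\ \Dec(k+2)\bigr).
\]
At the last offer of the phase, the capacity of the flag is zero.
\item For each register $p$, repeat $\Maybe(\Dec(p))$ $n$ times. Set $C_m=C_0$.
\end{enumerate}
Step 1 stores arbitrary numbers from $\{0,\dots,n\}$ in the registers, and Step 2 preserves them. The phase of $p,q$ can dispose of its flag coin exactly when $W(p)$ and $W(q)$ are adjacent vertices. Step 3 can always restore $C_0$. Hence a run exists if and only if there is a $k$-clique. The number of offers and the sizes of the capacities are polynomial in $n$.
\end{proof}

\subsection{Reduction. Part 2: Users as Balls}\label{sec:balls}

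Fix $r\ge3$ and an instance of the exchange problem. We describe users by closed balls of radius at most $2K$ in an auxiliary tree $T_0$. Put $R=2K+1$. For a ball with center $c$ and radius $\rho$, attach a new leaf to $c$ by an edge of length $R-\rho$, and place a user on this leaf. Call the resulting tree $T$. Two users are at distance
\[
2R+d(c,c')-\rho-\rho',
\]
which is at most $2R$ exactly when their balls meet. We identify users with their balls. A cluster is \emph{valid} if it consists of at least $r$ pairwise intersecting balls.

The tree $T_0$ contains a path through \emph{stations} $s_0,\dots,s_m$, with $d(s_t,s_{t+1})=2K$. Paths of length $K+1$, called legs, are attached to the stations. A point on a leg is named by its distance from the station. An interval $[a,a']$ of a leg with $a>0$ is a ball of $T_0$.

Coins are represented by users of two kinds.
\begin{itemize}
\item For $0\le t<m$ and each coin $p$ of $C_t$, there is a \emph{bridge coin} of value $p$. Its center is the midpoint of $s_t$ and $s_{t+1}$, and its radius is $K+p$. It contains these two stations and no other.
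\item For $1\le t\le m$ and each coin $p$ of $H_t$, there is a \emph{local coin} of value $p$, with center $s_t$ and radius $p$. It contains no other station.
\end{itemize}
A coin of value $p$ that contains a station meets each leg of that station in $[0,p]$. A coin meets no leg of a station that it does not contain.

Each leg carries one \emph{gadget}. A \emph{slot} of price $p$ consists of $r-1$ users equal to the single point $p$. A \emph{changer} for $x=y+z$ has price $x$ and consists of the following users.
\begin{center}
\begin{tabular}{l|ccccc}
name & $A$ & $g$ & $B$ & $h$ & $E$\\\hline
number of users & $r-1$ & $1$ & $r-2$ & $1$ & $r$\\
interval & $[z,z]$ & $[z,y]$ & $[y,x]$ & $[x,K+1]$ & $[K+1,K+1]$
\end{tabular}
\end{center}
For $1\le t\le m$, station $s_t$ has one slot of price $p$ for each coin $p$ of $C_t$, and one changer for the three values in offer $t$. Station $s_0$ has no gadget.

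Given a partition into valid clusters, the \emph{intake} of a gadget is the set of coins that share a cluster with one of its users. Users of different gadgets do not meet, so the intakes are disjoint. We call an intake \emph{exact} if its multiset of values is $\{p\}$ for a slot of price $p$, and $\{x\}$ or $\{y,z\}$ for a changer.

\begin{lemma}\label{lem:gadget}
The value of the intake of a gadget is at least its price, with equality only if the intake is exact. Conversely, take any coins that contain the station and have the values of an exact intake. These coins and the users of the gadget can be partitioned into valid clusters.
\end{lemma}

\begin{proof}
A cluster containing a user of a slot needs a user from outside the slot. This must be a coin of value at least $p$. Conversely, one coin of value $p$ completes the slot to a valid cluster.

For a changer, $B$ is nonempty because $r\ge3$. Let $Q$ be a cluster containing a user of $B$. It has at least two users outside $B$, each of which is $g$, $h$, or a coin of value at least $y$. Since $g$ and $h$ do not meet, $Q$ contains a coin. There are three cases.
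\begin{itemize}
\item $Q$ contains at least two coins. Their value is at least $2y>x$.
\item $Q$ contains exactly one coin and $h$. This coin has value at least $x$.
\item $Q$ contains exactly one coin and $g$. Consider a cluster containing a user of $A$. It differs from $Q$ because $z<y$, so it does not contain $g$. As $|A|=r-1$, it contains a coin of value at least $z$. The two coins have total value at least $y+z$.
\end{itemize}
This proves the first claim. Given a coin $x$, we use the clusters $A\cup\{g\}$, $B\cup\{h,x\}$ and $E$. Given coins $y$ and $z$, we use $A\cup\{z\}$, $B\cup\{g,y\}$ and $E\cup\{h\}$.
\end{proof}

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
The users have a partition into valid clusters if and only if there is a run.
\end{lemma}

\begin{proof}
Suppose there is such a partition. The total value of the coins and the total price of the gadgets are, respectively,
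\[
\sum_{t=0}^{m-1}\val(C_t)+\sum_{t=1}^m\val(H_t)
\qquad\text{and}\qquad
\sum_{t=1}^{m}\val(C_t)+\sum_{t=1}^m\val(H_t).
\]
These are equal. By Lemma~\ref{lem:gadget}, all intakes are exact and every coin lies in an intake.

For $t<m$, let $W_t$ be the wallet of those bridge coins between $s_t$ and $s_{t+1}$ that are taken by gadgets at $s_{t+1}$. Put $W_m=C_m$. Then $0\le W_t\le C_t$. Also $W_0=C_0$, since $s_0$ has no gadget. Let $X_t\in\{G_t,H_t\}$ be the intake of the changer at $s_t$. Counting the coins taken at $s_t$ first by origin and then by gadget gives
\begin{equation}\label{eq:balance}
W_{t-1}+(C_t-W_t)+H_t=C_t+X_t .
\end{equation}
So $W_t=W_{t-1}+H_t-X_t$, and we have a run.

Conversely, given a run, let $X_t=G_t$ if offer $t$ is accepted and $X_t=H_t$ otherwise. Then~\eqref{eq:balance} holds. Of the bridge coins between $s_t$ and $s_{t+1}$, give $W_t$ to $s_{t+1}$ and the rest to $s_t$. Give each local coin to its station. Station $s_0$ receives nothing. By~\eqref{eq:balance} and $W_m=C_m$, the coins at every other station split into exact intakes for its gadgets. Lemma~\ref{lem:gadget} provides the clusters.
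\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:program} and~\ref{lem:correct} give, in polynomial time, an instance with $R=4k+13$ whose optimal diameter is at most $2R$ exactly when there is a $k$-clique. All edge lengths of $T$ are multiples of $1/2$, so otherwise the optimum is at least $2R+1/2$. Hence a $(1+\epsilon)$-approximation with $\epsilon=1/(5R)$ decides \textsc{Clique}. Since $1/\epsilon=\Theta(k)$ and $N=n^{O(1)}$, the three claims follow from the three lower bounds for \textsc{Clique}.

To obtain unit lengths, multiply all lengths by $4$ and subdivide the edges. The size grows by a factor $O(k)$, and all midpoints of pairs of users become vertices.
\end{proof}

\section{Algorithms for a Relaxed Quota on Trees}\label{sec:relaxed}

The optimal cost is a distance between a user and a facility, so we can try each candidate $b$. The case $b=0$ is trivial. For approximation we use the rounding of~\cite[Section 2.3]{kmtree}. For any $t>0$, it gives non-negative integer edge lengths whose metric $d'$ satisfies $|t\,d'(v,w)-d(v,w)|\le2t$ for all $v,w$. With $t=\epsilon b/4$ and $b'=\lfloor4/\epsilon\rfloor+2$, we get
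\begin{equation}\label{eq:round}
d(v,w)\le b\ \Longrightarrow\ d'(v,w)\le b'\ \Longrightarrow\ d(v,w)\le(1+\epsilon)b .
\end{equation}

\subsection{Dynamic Programming}

Fix a tree and a threshold $b$. Contract the edges of length zero and keep at most one facility on each vertex. We may assume that an edge remains. Suppose that from each vertex there are at most $\Lambda$ distinct distances in $[0,b]$ to vertices.

We use a top tree~\cite{toptree}. This is a rooted binary hierarchy of subtrees, called \emph{pieces}, of height $\ell=O(\log N)$, and it can be computed in polynomial time. Its root is the whole tree and its leaves are the edges. The two children of a piece partition its edges and share one vertex. Each piece has at most two \emph{boundary} vertices, namely those incident with an edge outside the piece. We give each vertex to one incident edge. The users and the facility on that vertex \emph{belong} to the pieces containing this edge.

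\paragraph*{Labels.}
We choose a facility $\varphi(v)$ for every vertex $v$, subject to two conditions. First, $d(v,\varphi(v))\le b$ if there is a user on $v$. Second, $\varphi(w)=\varphi(v)$ if $w$ is the next vertex on the path from $v$ to $\varphi(v)$. A facility $f$ is declared open if $\varphi(f)=f$. By the second condition every label is an open facility, so every user has an open facility within distance $b$.

\paragraph*{Profiles.}
A \emph{profile} at a vertex $v$ gives a non-negative mass to each \emph{entry} $(v,x)$, where $x$ ranges over the at most $\Lambda$ distances from $v$. Put $\delta=\epsilon/(2\ell+1)$ and $\gamma=1/(1+\delta)$. A profile is \emph{rounded} if each of its prefix sums, in increasing order of $x$, is either zero or a power of $1+\delta$ in $[1,N]$.

A \emph{state} of a piece specifies, for each boundary vertex, a label, a rounded \emph{out-profile} and a rounded \emph{in-profile}. The profiles stand for the users that leave and enter the piece there, classified by the distance travelled so far.

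A piece $P$ has the following sources and sinks.
\begin{itemize}
\item Its own in-entries are sources, and its own out-entries are sinks.
\item The out-entries of its children are sources, and their in-entries are sinks.
\item If $P$ is a leaf, each user $u$ belonging to it is a source $(u,0)$ of mass $1$. Each open facility $f$ belonging to it is a sink $(f,b)$ of mass $r$.
\end{itemize}
A source $(v,x)$ may send to a sink $(w,x')$ if $x+d(v,w)\le x'$, except that an in-entry of $P$ may not send to an out-entry of $P$. We call $P$ \emph{consistent} if some fractional transport takes at most the mass of each source and delivers at least $\gamma$ times the mass of each sink. This is a flow problem.

A \emph{certificate} is a labeling as above, together with rounded profiles that make every piece consistent. We find one, if it exists, by bottom-up dynamic programming over states. At a leaf we try all labels of the two ends. At any other piece we try all pairs of attainable states of the children, and check consistency and agreement of labels.

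The prefix sums of a rounded profile form a non-decreasing sequence of length at most $\Lambda$ over $L+1$ values, where $L=O(\epsilon^{-1}\log^2N)$. So the running time is
\begin{equation}\label{eq:time}
\min\{(L+1)^{\Lambda},(\Lambda+1)^{L}\}^{O(1)}\,N^{O(1)} .
\end{equation}

\subsection{Correctness}

\begin{lemma}\label{lem:complete}
If there is an $r$-gathering of cost at most $b$, then there is a certificate.
\end{lemma}

\begin{proof}
Label each vertex with its nearest open facility, breaking ties by a fixed order. This satisfies both conditions and declares the same facilities open.

Let user $u$ be assigned to $f$, and consider the path from $u$ to $f$. If $u$ belongs to a piece $P$ and $f$ does not, let $v$ be the last vertex of the path in $P$, and add one unit to the out-entry $(v,d(u,v))$ of $P$. If $f$ belongs to $P$ and $u$ does not, let $v$ be the first vertex of the path in $P$, and add one unit to the in-entry $(v,d(u,v))$. In both cases $v$ is a boundary vertex.

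As we go up the hierarchy from $u$ and then down to $f$, these vertices occur in their order along the path. Each step is therefore allowed in the transport of the corresponding piece. So with these integral profiles, every sink of every piece can be supplied in full.

Now round each positive prefix sum down to a power of $1+\delta$. Mass may be moved from $(v,x)$ to $(v,x')$ whenever $x\le x'$. Comparing prefix sums shows that a rounded profile can supply $\gamma$ times the original one, and that the original one can supply the rounded one in full. Composing these moves with $\gamma$ times the original transport makes every piece consistent.
\end{proof}

\begin{lemma}\label{lem:sound}
From a certificate we can compute, in polynomial time, an assignment of cost at most $b$ in which every open facility has at least $\lfloor(1-\epsilon)r\rfloor$ users.
\end{lemma}

\begin{proof}
Each profile entry is a sink of one piece and a source of another, so the transports together form a network. Give level $0$ to the users and level $2\ell+1$ to the facilities. For a piece at depth $j\ge1$ in the hierarchy, give level $\ell+1-j$ to its out-entries and level $\ell+j$ to its in-entries. The root has no entries. Every arc goes to a higher level.

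Multiply the amount on each arc by $\gamma^i$, where $i$ is the level of its tail. An entry of level $i$ and mass $\mu$ now receives at least $\gamma^i\mu$ and sends at most $\gamma^i\mu$. Every user sends at most $1$. Every open facility receives at least
\[
\gamma^{2\ell+1}r\ge e^{-\epsilon}r\ge(1-\epsilon)r .
\]
Reduce incoming amounts, from high levels to low, until flow is conserved at all entries. Then decompose the flow into paths. By the triangle inequality, a path from $u$ to $f$ implies $d(u,f)\le b$. By the integrality of bipartite flows, the open facilities can be given disjoint sets of $\lfloor(1-\epsilon)r\rfloor$ users within distance $b$. Assign every other user to its label.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
For (b), run the dynamic program for every candidate $b$, with $\Lambda\le N$, and return the best assignment found. The claim follows from Lemmas~\ref{lem:complete} and~\ref{lem:sound} and from~\eqref{eq:time}.

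For (a), run it with the metric $d'$ and threshold $b'$ of~\eqref{eq:round}. Now $\Lambda\le b'+1=O(1/\epsilon)$. The time is $(\epsilon^{-1}\log N)^{O(1/\epsilon)}N^{O(1)}$, which is at most $(1/\epsilon)^{O(1/\epsilon)}N^{O(1)}$.
\end{proof}

\section{Algorithms and Hardness on Spiders}\label{sec:spider}

The \emph{depth} $\dep(v)$ of a point is its distance from the center. Two points are at distance $|\dep(v)-\dep(w)|$ if they are on the same leg, and $\dep(v)+\dep(w)$ otherwise. Users and facilities at the center are put on an arbitrary leg.

\subsection{Reduction to Deadlines}

Fix a constant $r$ and a threshold $b$. A facility \emph{reaches} the users within distance $b$ of it. If all open facilities are deeper than $b$, no user leaves its leg, and we solve one line problem per leg~\cite{akagi}.

Otherwise, we guess a shallowest open facility $f_0$, which has $\dep(f_0)\le b$, and $r$ users assigned to it. Delete these users and all facilities shallower than $f_0$. Call a remaining user \emph{free} if $f_0$ reaches it, and \emph{bound} otherwise. Three facts follow from the choice of $f_0$.
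\begin{itemize}
\item On each leg, the free users are shallower than the bound users.
\item A bound user is reached only by facilities on its own leg.
\item The free users reached by a facility $f$ are those on its leg of depth at least $\dep(f)-b$, and those on other legs of depth at most $b-\dep(f)$.
\end{itemize}
The last fact uses that free users have depth at most $\dep(f_0)+b\le\dep(f)+b$.

A \emph{group} is a set of at least $r$ users reached by one facility. It remains to cover the bound users by disjoint groups, since groups with the same facility can be merged and the other free users can go to $f_0$. We may discard groups without bound users. Every other group has its facility and all its bound users on one leg. Call it \emph{mixed} if it also has a free user.

We may assume that each leg has at most one mixed group. Indeed, suppose there are two, with facilities $f$ and $f'$ such that $\dep(f)\le\dep(f')$. Since $f'$ reaches a free user, every bound user of the leg has depth at least $\dep(f')-b$. So $f'$ reaches all bound users that $f$ reaches. Move the bound users of the first group into the second, and dissolve the first. By dropping free users, we may also assume that every mixed group has exactly $r$ users.

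Ignore the legs whose bound users can be partitioned into groups. For any other leg, call $p\in\{1,\dots,r-1\}$ a \emph{mode} if some facility reaches $r-p$ bound users of the leg such that the other bound users of the leg can be partitioned into groups. Let $f_p$ be a shallowest such facility. By the third fact, it reaches every free user that any other such facility reaches. Discard the mode if $f_p$ reaches fewer than $p$ free users. All modes are found by solving $N^{O(r)}$ line problems.

We must now choose one mode $p$ for each leg, and \emph{realize} the choice by giving the legs disjoint sets of $p$ free users reached by $f_p$. If a leg has no mode, the guess fails.

For a mode $p$, put $a=b-\dep(f_p)$. Consider the free users on its leg that are reached by $f_p$ and are deeper than $a$. \emph{Reserve} the $p$ deepest of them, or all of them if there are fewer. The $p$ \emph{deadlines} of the mode are the depths of the reserved users, padded with copies of $a$. All deadlines lie in $[0,2b]$, because no padding occurs when $a<0$.

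\begin{lemma}\label{lem:deadline}
A choice of modes can be realized if and only if, for every $\theta$,
\begin{equation}\label{eq:hall}
\#\{\text{deadlines at most }\theta\}\le\#\{\text{free users of depth at most }\theta\}.
\end{equation}
\end{lemma}

\begin{proof}
Condition~\eqref{eq:hall} says that the deadlines can be matched to distinct free users, each no deeper than its deadline.

Take a realization and the $i$-th deepest user given to some leg. If it is deeper than $a$, then it and the preceding ones lie on that leg, so the $i$-th reserved user exists and is at least as deep. Otherwise its depth is at most every deadline of the leg. In both cases it can be matched to the $i$-th largest deadline.

Conversely, take a matching. If the deadline of a reserved user $u$ is matched to $u'\ne u$, then $\dep(u')\le\dep(u)$. Match it to $u$ instead, and give $u'$ the former deadline of $u$, if there was one. This increases the number of reserved users matched to their own deadlines, so eventually all are. Each other deadline equals the corresponding $a$, and its user is reached by the corresponding $f_p$.
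\end{proof}

\subsection{Exact Algorithm for $r=3$ and EPTAS for Fixed $r$}

\begin{proof}[Proof of Theorem~\ref{thm:spider}(a)]
Consider a leg with both modes. Let $x$ be the deadline of mode $1$, and let $y\ge y'$ be those of mode $2$. If $y\le x$, mode $1$ is never worse in~\eqref{eq:hall}, and we fix it. Suppose $y>x$. Since $f_1$ reaches some free user, it reaches the deepest free user of the leg, if there is one. So no free user of the leg is deeper than $x$. Hence $y$ is not the depth of a reserved user. As $y$ is the largest deadline, mode $2$ reserves nobody, and $y'=y$.

Thus every undecided leg $i$ has either one deadline $x_i$ or two deadlines $y_i>x_i$. Let $S$ be the set of legs that take the second option. Adding $i$ to $S$ changes the left side of~\eqref{eq:hall} by
\[
0\ \text{ for }\theta<x_i,\qquad -1\ \text{ for }x_i\le\theta<y_i,\qquad +1\ \text{ for }\theta\ge y_i .
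\]
Start with $S=\emptyset$. While~\eqref{eq:hall} fails, take the smallest violated $\theta$. Among the legs $i\notin S$ with $x_i\le\theta<y_i$, add one with the largest $y_i$. If there is none, report failure.

We show that if a feasible set $S^*$ contains $S$, then $i$ exists and some feasible set contains $S\cup\{i\}$. First observe that adding to $S$ any legs $j$ with $y_j>\theta$ keeps~\eqref{eq:hall} true below $\theta$. Remove from $S^*\setminus S$ all $j$ with $y_j\le\theta$. The result is feasible below $\theta$ by the observation, and at or above $\theta$ because the left side does not increase there.

Since $S$ fails at $\theta$, some $j\in S^*\setminus S$ has $x_j\le\theta<y_j$. So $i$ exists and $y_i\ge y_j$. If $i\notin S^*$, replace $j$ by $i$. Again the observation applies below $\theta$, and the left side does not increase at or above $\theta$.

So the greedy procedure is correct. Trying all thresholds and guesses takes polynomial time.
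\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spider}(b)]
Apply the rounding~\eqref{eq:round} first. All deadlines are then integers in $[0,2b']$, where $b'=O(1/\epsilon)$. The \emph{type} of a leg is the set of deadline lists of its modes. The number of types depends only on $r$ and $\epsilon$. For each type and mode, use a non-negative integer variable that counts the legs of this type choosing this mode. The variables of a type must sum to its number of legs, and~\eqref{eq:hall} is linear in the variables. Lenstra's algorithm~\cite{lenstra} solves this integer program in $\psi(\epsilon)N^{O(1)}$ time for fixed $r$.
\end{proof}

\subsection{Hardness}

The changer of Section~\ref{sec:balls} needs branches along its leg. On a spider we use a different gadget, which has a coin on its own leg and needs one more user per cluster. In both proofs below, intakes are defined as before. They are disjoint, because non-coin users of different gadgets are too far apart to share a cluster.

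\begin{proof}[Proof of Theorem~\ref{thm:spider}(c)]
We reduce from \textsc{Numerical Matching with Target Sums}, which is strongly NP-hard~\cite[SP17]{garey}. Given positive integers $a_i,a'_i,s_i$ for $1\le i\le n$, with $\sum a_i+\sum a'_i=\sum s_i$, it asks for a partition of the three lists into $n$ triples with $a_i+a'_j=s_l$.

Let $M$ be one more than the largest number, put $R=15M$, and define multisets
\[
X=\{3(a_i+4M)\}_i,\qquad Z=\{3(a'_j+3M)\}_j,\qquad Y=\{s_l+7M\}_l .
\]
Then $y<z<x<R$ for all $y\in Y$, $z\in Z$, $x\in X$, and the equation becomes $x+z=3y$.

The diameter threshold is $2R$. A coin of value $p$ is a user at depth $R-p$. It is within $2R$ of a user at depth $R+q$ on another leg exactly when $p\ge q$. The spider has the following legs.
\begin{itemize}
\item For each element $y$ of $Y$, three legs, each with one coin of value $y$.
\item For each element $p$ of $X$ or $Z$, a slot of price $p$: a leg with $r-1$ users at depth $R+p$.
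\item For each triple of indices with $x+z=3y$, a leg with one coin of value $x$, and a changer of price $3y$. The changer is a leg with a set $B$ of $r-3$ users at depth $R+y$, a user $h$ at depth $R+x$, and a set $E$ of $r$ users at depth $3R+x$. This leg also carries one coin of value $z$.
\end{itemize}
The total value of the coins equals the total price. As before, a slot takes a coin of value at least $p$.

Consider a cluster containing a user of $B$. It has at least three users outside $B$, each of which is $h$ or a coin of value at least $y$. If it avoids $h$, its coins have value at least $3y$, with equality only for $\{y,y,y\}$. If it contains $h$, it has at least two coins, and each is the coin on the same leg or has value at least $x$. Their value is at least $x+z=3y$, with equality only for $\{x,z\}$.

So in a clustering of diameter at most $2R$, every coin lies in an intake, every slot takes $\{p\}$, and every changer takes $\{y,y,y\}$ or $\{x,z\}$. Let $\mathcal Q$ be the set of changers of the first kind. Count the coins of each value, using that $X$, $Y$ and $Z$ lie in disjoint ranges. This shows that the $x$-, $y$- and $z$-values of $\mathcal Q$ form exactly the multisets $X$, $Y$ and $Z$. Hence $\mathcal Q$ gives a solution.

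Conversely, let $\mathcal Q$ be the changers of a solution. Each of them forms the cluster $E\cup\{h\}$ and the cluster consisting of $B$ and three coins $y$. Its coins $x$ and $z$ go to slots. Every other changer forms the clusters $E$ and $B\cup\{h,x,z\}$, using its own two coins. All these clusters have at least $r$ users and diameter at most $2R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spider}(d)]
\textsc{Unary Bin Packing} with $k$ bins of capacity $c$ is W[1]-hard in $k$~\cite{jansen}. By adding items of size $1$, we may assume that the sizes sum to $kc$. Let $s_{\max}$ be the largest size. Put $r=ks_{\max}+1$, and take the diameter threshold $D=2k+1$.

For $1\le i\le k$, create $ic$ coins at depth $i$, each on its own leg and of value $1/i$. For each item of size $s$, create a gadget of price $s$, in the manner of the long legs of~\cite{kmspider}. It is a leg with $r-ks$ users at depth $D-k$, with $s$ users at depth $D-i$ for each $1\le i<k$, and with $r$ users at depth $2D-k+1$.

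In a clustering of diameter at most $D$, consider a cluster containing a user of this gadget at depth $D-k$. It avoids the $r$ deepest users. The leg has only $r-s$ other users, so the cluster contains a coin. Let $i$ be the largest depth of a coin in it. The leg has $r-is$ users of depth at most $D-i$, so the cluster has at least $is$ coins. Their value is at least $s$, with equality only for exactly $is$ coins of depth $i$.

The total value and the total price both equal $kc$. So equality holds for every item, and putting the item in bin $i$ gives a packing.

Conversely, take a packing. For an item in bin $i$, combine its $r-is$ shallowest users with $is$ coins of depth $i$, and let the rest of its leg form a second cluster. This uses all coins and gives diameter at most $D$.

All distances are integers, so a $(1+\epsilon)$-approximation with $\epsilon=1/(2k+2)$ decides the packing instance.
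\end{proof}

\end{document}
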